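# An Elementary Proof of Unique Solvability for Quadratic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Hu and Huang gave conditions, involving positive semidefinite slices of the underlying tensor, under which a quadratic complementarity problem has exactly one solution. We give a short proof of their theorem for tensors that are symmetric in the last two indices. The proof consists of one inequality and an induction based on the intermediate value theorem. It uses no degree theory and no fixed-point theorem, and it shows that their regularity condition can be deleted. The symmetry is needed in the original proof but is missing from the printed statement. A two-dimensional example shows that uniqueness fails without it.

**Keywords** Quadratic complementarity problem · Tensor · P-function · Uniqueness

**Mathematics Subject Classification** 90C33 · 15A69

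## 1 Introduction

A linear complementarity problem with a positive definite matrix has exactly one solution [1]. The same holds for a nonlinear complementarity problem with a continuous, strongly monotone mapping [2]. Strict monotonicity alone excludes a second solution but does not provide a first one [3]. *Quadratic complementarity problems* (QCPs) lie between the linear and the general case, and one would like conditions for unique solvability that can be read off from their coefficients.

Wang, Hu and Huang gave such conditions in [4, Theorem 4.1]. Their proof has two separate parts. For existence, they analyze unbounded sequences with the help of two cones and a regularity condition, and then invoke the general existence result [3, Proposition 2.2.3]. For uniqueness, they establish strict monotonicity by studying the null spaces of a matrix pencil.

Related results are known for polynomial mappings. Wang, Huang and Qi [5] proved unique solvability for strictly monotone mappings that are homogeneous up to a constant. Gowda [6, Theorem 6.1] and Hieu [7, Proposition 4.3] allow lower-order terms, but require the leading term to have the $R_0$ property. The hypotheses of [4] do not imply this property, as the mapping $(x_1^2,x_2)$ of [4, Example 4.2] shows. These results all obtain existence from topological degree or from consequences of Brouwer's theorem.

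In this article, one explicit function $q$ replaces both parts of the proof in [4]. It is a lower bound for $\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle$ that depends only on $\mathbf x-\mathbf y$. Its positivity gives strict monotonicity, and its growth confines the problem to a cube. On the cube, uniqueness yields existence one coordinate at a time. The regularity condition, the second cone and the sequence analysis are no longer needed.

One correction is necessary. The theorem in [4] is printed for arbitrary third-order tensors, and in that form it is false (Example 4.1). Identity (25) in its proof requires symmetry in the last two indices, a normalization introduced in [4, Sect. 2]. We prove the theorem under this normalization. Every QCP can be written in this way, but the hypotheses must then be checked on the symmetrized tensor.

Several ingredients are borrowed. Identity (4) below is the vector form of [4, (25)], and the distinction between one and several nonzero coordinates occurs in [4, Lemma 4.1]. Truncation to a bounded set is standard [3]. The statement of Lemma 3.1 is classical: existence is a case of the Hartman–Stampacchia theorem [8], and uniqueness for P-functions [9] goes back to Moré [10]. Our proof of that lemma eliminates variables as in Dini's proof of the implicit function theorem (see [11]). What we add is the bound by $q$ and the resulting short argument.

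Section 2 fixes notation and recalls the hypotheses. Section 3 contains the whole proof. Section 4, on which the proof does not depend, treats tensors without symmetry. Section 5 concludes the article.

## 2 Preliminaries

Let $\mathcal A=[a_{ijk}]$ be a real $n\times n\times n$ tensor, $B\in\mathbb R^{n\times n}$ and $\mathbf c\in\mathbb R^n$. Put
$$(\mathcal A\mathbf x^2)_i:=\sum_{j,k}a_{ijk}x_jx_k,\qquad \mathcal A\mathbf x^3:=\mathbf x^\top(\mathcal A\mathbf x^2),\qquad F(\mathbf x):=\mathcal A\mathbf x^2+B\mathbf x+\mathbf c .$$
The QCP is to find $\mathbf x$ with
$$\mathbf x\ge\mathbf 0,\qquad F(\mathbf x)\ge\mathbf 0,\qquad \mathbf x^\top F(\mathbf x)=0. \tag{1}$$

As in [4], define the slices $D_i:=[a_{jik}]_{j,k=1}^n$. With $D(\mathbf x):=\sum_i x_iD_i$, we have $\mathcal A\mathbf x^2=D(\mathbf x)\mathbf x$. We call $\mathcal A$ *partially symmetric* if $a_{ijk}=a_{ikj}$ for all $i,j,k$. In this case $D(\mathbf x)\mathbf y=D(\mathbf y)\mathbf x$. Replacing $a_{ijk}$ by $(a_{ijk}+a_{ikj})/2$ makes any tensor partially symmetric. This preserves $F$ but may change the $D_i$.

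Positive semidefinite matrices need not be symmetric. For such a matrix $M$, let $\operatorname{null}(M):=\{\mathbf h:\mathbf h^\top M\mathbf h=0\}$. Given a nonempty closed cone $C\subseteq\mathbb R^n_+$, the tensor $\mathcal A$ is *$C$-strictly copositive* if $\mathcal A\mathbf x^3\ge0$ on $\mathbb R^n_+$ and $\mathcal A\mathbf x^3>0$ on $C\setminus\{\mathbf 0\}$.

The conditions of [4, Theorem 4.1] are as follows. We have written out the "pseudo-maximal elements", the "maximal elements" and the regularity condition used there.

**(a)** The matrices $B,D_1,\dots,D_n$ are positive semidefinite, $B$ is positive definite on a cone $P$ with $\mathbb R^n_+\subseteq P\cup C$, and
$$\operatorname{null}(B)\cap\operatorname{null}(D_i)\cap\operatorname{null}(D_j)=\{\mathbf 0\}\quad\text{for all } i<j.$$

**(b)** The matrices $B,D_1,\dots,D_n$ are positive semidefinite, and
$$\operatorname{null}(B)\cap\operatorname{null}(D_i)=\{\mathbf 0\}\quad\text{for all } i.$$

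**(R)** There is a nonempty closed cone $K$ with $\mathbb R^n_+\setminus K\subseteq C$ such that:

- for $\mathbf x\in K$ we have $\mathbf x^\top B\mathbf x\ge 0$, with equality only if $B\mathbf x=\mathbf 0$;
- $\mathbf c^\top\mathbf d>0$ for every $\mathbf d\in\mathbb R^n_+\setminus C$ that lies in $\ker B$ and in the linear span of $K$.

That theorem asserts that (1) has a unique solution if $\mathcal A$ is $C$-strictly copositive, (R) holds, and (a) or (b) holds.

A mapping $G$ is a *P-function* on a set $X\subseteq\mathbb R^n$ if, for any distinct $\mathbf x,\mathbf y\in X$, some index $i$ satisfies $(x_i-y_i)(G_i(\mathbf x)-G_i(\mathbf y))>0$. A strictly monotone mapping is a P-function, since the sum of these products is positive.

## 3 Existence and Uniqueness

### 3.1 Complementarity on a Cube

**Lemma 3.1** *Let $r>0$, and let $G:[0,r]^n\to\mathbb R^n$ be a continuous P-function. Then exactly one $\mathbf x\in[0,r]^n$ satisfies*
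$$x_i\,G_i(\mathbf x)\le 0\le (r-x_i)\,G_i(\mathbf x)\quad\text{for all } i. \tag{2}$$

*Proof* Let $\mathbf x$ and $\mathbf y$ satisfy (2). If $x_i>y_i$, then $x_i>0$ and $y_i<r$, so $G_i(\mathbf x)\le0\le G_i(\mathbf y)$. The case $x_i<y_i$ is symmetric. Hence $(x_i-y_i)(G_i(\mathbf x)-G_i(\mathbf y))\le0$ for all $i$, and so $\mathbf x=\mathbf y$.

For existence we use induction on $n$, the case $n=0$ being trivial. For fixed $t\in[0,r]$, the mapping $\mathbf u\mapsto(G_1,\dots,G_{n-1})(\mathbf u,t)$ is a continuous P-function on $[0,r]^{n-1}$. So there is exactly one $\mathbf u(t)\in[0,r]^{n-1}$ such that $(\mathbf u(t),t)$ satisfies (2) for $i<n$. These conditions define a closed subset of the cube. Thus $\mathbf u(\cdot)$ has a compact graph and is continuous.

Put $g(t):=G_n(\mathbf u(t),t)$. Take $t=0$ if $g(0)\ge0$. Otherwise take $t=r$ if $g(r)\le0$. In the remaining case, take a zero $t$ of $g$, given by the intermediate value theorem. Then $(\mathbf u(t),t)$ satisfies (2) for $i=n$ as well. □

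### 3.2 The Quadratic Problem

Define
$$q(\mathbf h):=\mathbf h^\top B\mathbf h+\sum_{i=1}^n|h_i|\;\mathbf h^\top D_i\mathbf h\qquad(\mathbf h\in\mathbb R^n).$$
For any tensor, we have
$$q(-\mathbf h)=q(\mathbf h),\qquad q(\mathbf x)=\mathbf x^\top B\mathbf x+\mathcal A\mathbf x^3\quad\text{for }\mathbf x\ge\mathbf 0. \tag{3}$$

**Proposition 3.1** *Let $\mathcal A$ be partially symmetric, let $B,D_1,\dots,D_n$ be positive semidefinite, and suppose that $q(\mathbf h)>0$ for all $\mathbf h\ne\mathbf 0$. Then (1) has exactly one solution for every $\mathbf c\in\mathbb R^n$.*

*Proof* Let $\mathbf x,\mathbf y\ge\mathbf 0$. Since $D(\mathbf x)\mathbf y=D(\mathbf y)\mathbf x$,
$$F(\mathbf x)-F(\mathbf y)=\big(B+D(\mathbf x+\mathbf y)\big)(\mathbf x-\mathbf y). \tag{4}$$
As $x_i+y_i\ge|x_i-y_i|$ and each $D_i$ is positive semidefinite, it follows that
$$\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle\ge q(\mathbf x-\mathbf y). \tag{5}$$
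Thus $F$ is strictly monotone, and hence a P-function, on $\mathbb R^n_+$.

Let $m>0$ be the minimum of $q$ on the unit sphere, and put $r:=1+\|\mathbf c\|/m$. For $t\ge1$ we have $q(t\mathbf h)\ge t^2q(\mathbf h)$. By (3), therefore,
$$\mathbf x^\top F(\mathbf x)=q(\mathbf x)+\mathbf c^\top\mathbf x\ge m\|\mathbf x\|^2-\|\mathbf c\|\,\|\mathbf x\|>0\quad\text{if }\mathbf x\ge\mathbf 0,\ \|\mathbf x\|\ge r. \tag{6}$$

Every solution of (1), and every solution of (2) with $G=F$, satisfies $\mathbf x^\top F(\mathbf x)\le0$. By (6), it lies in $[0,r)^n$. On that set, both (1) and (2) say that $F_i(\mathbf x)\ge0$ and $x_iF_i(\mathbf x)=0$ for all $i$. So the two problems have the same solutions, and Lemma 3.1 completes the proof. □

We now obtain [4, Theorem 4.1], with the symmetry made explicit and without condition (R).

**Theorem 3.1** *Let $\mathcal A$ be partially symmetric and $C$-strictly copositive for a nonempty closed cone $C\subseteq\mathbb R^n_+$. If (a) or (b) holds, then (1) has exactly one solution for every $\mathbf c\in\mathbb R^n$.*

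*Proof* All terms of $q$ are nonnegative. By Proposition 3.1, it suffices to exclude $q(\mathbf h)=0$ with $\mathbf h\ne\mathbf 0$. Such an $\mathbf h$ lies in $\operatorname{null}(B)$, and in $\operatorname{null}(D_i)$ whenever $h_i\neq0$. This contradicts (b).

Under (a), it forces $\mathbf h$ to have only one nonzero coordinate. Since $q$ is even, we may assume $\mathbf h\ge\mathbf 0$. Now $\mathbf h^\top B\mathbf h=0$ gives $\mathbf h\notin P$, so $\mathbf h\in C$. Then $q(\mathbf h)=\mathcal A\mathbf h^3>0$ by (3), a contradiction. □

**Remark 3.1** Proposition 3.1 is strictly more general than Theorem 3.1. For $n=3$ and $F_i(\mathbf x)=x_i^2+c_i$, we have $q(\mathbf h)=\sum_i|h_i|^3$, while (a) and (b) both fail.

In fact, for partially symmetric $\mathcal A$, the hypotheses of Proposition 3.1 are equivalent to strict monotonicity of $F$ on $\mathbb R^n_+$. One direction is (5). Conversely, let $F$ be strictly monotone there. Taking $\mathbf x$ and $\mathbf y$ to be the positive and negative parts of $\mathbf h\neq\mathbf 0$ gives equality in (5), so $q(\mathbf h)>0$. Taking $\mathbf x,\mathbf y=\mathbf z/2\pm\varepsilon\mathbf h$ in (4), with $\mathbf z>\mathbf 0$ and $\varepsilon$ small, shows that $B+D(\mathbf z)$ is positive semidefinite. By continuity this holds for all $\mathbf z\ge\mathbf 0$. Hence $B$ and all $D_i$ are positive semidefinite.

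## 4 Tensors Without Partial Symmetry

The following example shows that partial symmetry cannot be omitted from Theorem 3.1, even when (R) is assumed.

**Example 4.1** Let $n=2$, $B=I$ and $\mathbf c=(-2,-2)^\top$, and let $\mathcal A$ have the slices
$$D_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad D_2=\begin{bmatrix}5&2\\2&1\end{bmatrix}.$$
Here $a_{112}=2\ne5=a_{121}$. The matrices $B,D_1,D_2$ are positive definite, so $\mathcal A$ is strictly copositive. With $C=\mathbb R^2_+$ and $K=P=\mathbb R^2$, conditions (a), (b) and (R) all hold. However,
$$F(\mathbf x)=\begin{bmatrix}x_1^2+7x_1x_2+2x_2^2+x_1-2\\ 2x_1^2+7x_1x_2+x_2^2+x_2-2\end{bmatrix}$$
vanishes at both $(1,0)^\top$ and $(0,1)^\top$. Thus (1) has at least two solutions.

The existence assertion of the printed theorem is true for all tensors. We prove it below, together with [4, Proposition 3.3], which is the case of condition (R). Only here do we use Brouwer's theorem: every continuous mapping of a cube into itself has a fixed point.

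**Proposition 4.1** *Let $\mathcal A$ be $C$-strictly copositive for a nonempty closed cone $C\subseteq\mathbb R^n_+$, with no symmetry assumed. If any one of (a), (b) and (R) holds, then the solution set of (1) is nonempty and compact.*

*Proof* We first find $r>0$ such that $\mathbf x^\top F(\mathbf x)>0$ whenever $\mathbf x\ge\mathbf 0$ and $\|\mathbf x\|\ge r$. Under (a) or (b), this is (6), because neither the positivity of $q$ nor the derivation of (6) used symmetry.

Under (R), write $\mathbf x=t\mathbf d$ with $t\ge1$ and $\mathbf d\ge\mathbf 0$ a unit vector. Then
$$\mathbf x^\top F(\mathbf x)=t^3\mathcal A\mathbf d^3+t^2\mathbf d^\top B\mathbf d+t\,\mathbf c^\top\mathbf d .$$
Each such $\mathbf d$ lies in one of three sets, on each of which this expression is positive for all $t$ beyond a bound independent of $\mathbf d$.

- On the compact set where $\mathbf d\in C$, the coefficient $\mathcal A\mathbf d^3$ is bounded away from zero.
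- Where $\mathbf d\in K$ and $\mathbf c^\top\mathbf d>0$, the first two terms are nonnegative and the third is positive.
- On the compact set where $\mathbf d\in K$ and $\mathbf c^\top\mathbf d\le0$, the numbers $\mathcal A\mathbf d^3$ and $\mathbf d^\top B\mathbf d$ are nonnegative. If both vanished, then $\mathbf d\notin C$ and $B\mathbf d=\mathbf 0$, contrary to (R). So their sum is at least some $\beta>0$, and the expression is at least $\beta t^2-\|\mathbf c\|t$.

As in Proposition 3.1, the solutions of (1) are now exactly those of (2) with $G=F$, and they form a compact set. This set contains every fixed point of the continuous mapping of $[0,r]^n$ into itself with components $\min\{r,\max\{0,x_i-F_i(\mathbf x)\}\}$. By Brouwer's theorem, it is nonempty. □

**Remark 4.1** In the setting of Proposition 4.1, Lemma 3.1 gives uniqueness whenever $F$ is a P-function on $\mathbb R^n_+$. This covers [4, Example 4.1], whose tensor is not partially symmetric. There $F(\mathbf x)=(x_1^2+x_1x_2+c_1,\;x_2+c_2)^\top$, and one takes the index $i=2$ if $x_2\ne y_2$ and $i=1$ otherwise.

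## 5 Conclusions

For partially symmetric tensors, the theorem of Wang, Hu and Huang follows from inequality (5), compactness and the intermediate value theorem. The proof needs no regularity condition, so the conclusion holds for every constant vector. It also applies to every quadratic mapping that is strictly monotone on the nonnegative orthant. Without partial symmetry, the hypotheses of their theorem give a nonempty compact solution set, which may contain more than one point.
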